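# Activation Sharing Can Converge to the Zero Predictor from Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woo et al. [1] update weights with stored earlier activations in place of the true ones, and give a zero-loss theorem for two linear layers. We show that this guarantee does not extend to randomly initialized deep networks. All results concern continuous-time training on the expected squared loss, with one output and with feedback weights equal to the forward weights.

Take a linear network of depth at least four, with a linear target, whitened inputs of dimension $d\ge2$, Gaussian hidden weights of variance 1/fan-in, and a zero readout. Replace the first hidden activation by copies of the input in the weight updates, and update the readout with its true input. As the first hidden layer widens and the other widths stay fixed, the output converges to **zero** with probability at least $\max\{1/4,\ 1/2-7\cdot2^{-d/2}\}-o(1)$. Backpropagation reaches zero loss almost surely from the same weights. The failure persists under sufficiently small weight decay, provided the last hidden layer is not updated with the raw input.

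For smooth nonlinear networks such as tanh networks, we give a condition under which a strict saddle captures small perturbations in almost every direction. For linear chains of width one whose blocks share their own inputs, standard Gaussian initialization fails with probability exponentially close to one in the number of blocks.

## A Activation Sharing in deep networks

We study a network $h_0=x\in\mathbb R^d$, $h_l=\phi(W_lh_{l-1})$ for $1\le l<L$, with output $f=v^Th_{L-1}$. The first hidden layer has $N$ neurons and the others have $n$. The target is $y$, the error is $e=y-f$, and $\delta_l$ is the gradient of $f$ with respect to the pre-activation of layer $l$. Activation Sharing changes the weights by

$$\dot W_l=\mathbb E[e\,\delta_l\tilde h_l^T],\qquad \dot v=\mathbb E[e\,\tilde h_L],\qquad \tilde h_l=C_lh_{s(l)},\tag{1}$$

where $s(l)\le l-1$ selects a stored activation and the fixed matrix $C_l$ matches dimensions. We take $C_l=I$ when $s(l)=l-1$. Backpropagation (BP) is the case $s(l)=l-1$ for all $l$.

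For blocks of size $k\ge2$, Appendix D.1 of [1] describes the pattern $s(l)=k\lfloor(l-1)/k\rfloor$. Its Algorithm 1 has the shifted pattern $s(l)=k\lfloor(l-2)/k\rfloor$ for $l\ge2$. Forward and feedback weights receive identical updates in [1], so (1) describes the rule once they agree.

In Sections A and B we write $C=C_2$ and make two assumptions.

1. The first hidden activation is not stored: $s(l)\ne1$ for all $l$. In particular, $s(2)=0$.
2. The activation used by the readout is initially exact: $s(L)\ge3$, $C_L=I$, and $W_l(0)=I$ for $s(L)<l<L$. No identity layers are needed if $s(L)=L-1$.

Both patterns meet the conditions on $s$ when $L\ge2k+2$. So does the rule with $L\ge4$ that differs from BP only in layer 2. The matrices $C_3,\dots,C_{L-1}$ are otherwise arbitrary and do not depend on $N$. We put

$$U=W_{L-1}\cdots W_3,\qquad \tilde U=W_{s(L)}\cdots W_3,\qquad S=\tilde UU^T.$$

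In this section we show that layer 2 and the readout can form a damped oscillator, which comes to rest with the readout at zero.

### A.1 Mathematical proof that the output converges to zero in a wide network

**Theorem 1.** *Let $\phi$ be the identity, $\mathbb E[xx^T]=I$, $d\ge2$, and $y=b^Tx$ with $b\ne0$. Suppose that assumptions 1 and 2 hold and that $(d/N)C^TC\to I$. Start from $v=0$, with independent centered Gaussian entries of variance 1/fan-in in $W_1,\dots,W_{s(L)}$. Then BP converges to zero loss almost surely. Under rule (1), with $d,n,L$ fixed,*

$$\liminf_{N\to\infty}\Pr\Big(\lim_{t\to\infty}f_t=0\ \text{ and }\ \sup_t\|f_t\|_{L^2}\le N^{-1/5}\Big)\ \ge\ p_d:=\max\Big\{\frac14,\ \frac12-7\cdot2^{-d/2}\Big\}.$$

The condition on $C$ covers both ways of enlarging an activation in [1]: concatenating copies, and applying a random matrix (here with Gaussian entries of variance $1/d$).

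The proof uses the classical method of averaging [2]. Averaging alone controls only a finite time interval, so we also keep track of how its errors vanish with the amplitude of the oscillation.

We first define a model that will serve in Section B as well. Fix vectors $b,\tilde b$ with $\gamma=b^T\tilde b<0$, square matrices $\Sigma\succeq0$ and $\tilde\Sigma$, and $S=\operatorname{diag}(\mu_1,\dots,\mu_n)\succ0$. We assume that $S$ is *nonresonant*, meaning that the numbers $\sqrt{\mu_i}$ are rationally independent. The variables are $u\in\mathbb R^n$, a matrix $Z$ with $n$ rows, and an auxiliary vector $\xi$. With $q=Z^Tu$ and a bilinear map $\mathcal B$, define the vector fields

$$\begin{aligned}X:&\quad \dot u=Zb,&&\dot Z=Su\tilde b^T,&&\dot\xi=0,\\ Y:&\quad \dot u=-Z\Sigma q,&&\dot Z=-Su(\tilde\Sigma q)^T,&&\dot\xi=\mathcal B(u,q).\end{aligned}\tag{2}$$

We write $XP$ for the derivative of a function $P$ along $X$.

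Put $z=Zb$ and $g=\tilde b/\gamma$. Row $i$ of $Z$ is then $(\zeta_i+z_ig)^T$ with $\zeta_i\perp b$. Along $X$, we have $\dot u_i=z_i$ and $\dot z_i=-\omega_i^2u_i$, where $\omega_i^2=|\gamma|\mu_i$. Hence $X$ conserves

$$J=(A_1,\dots,A_n,\zeta_1,\dots,\zeta_n,\xi),\qquad A_i=\tfrac12(u_i^2+z_i^2/\omega_i^2).$$

Let $\rho=(\sum_iA_i)^{1/2}$, and let $\langle\cdot\rangle$ be the average over the $n$ phases at fixed $J$. Finally, set

$$R=(I-gb^T)\tilde\Sigma\big|_{b^\perp},\qquad \beta=\frac{\tilde b^T\Sigma\tilde b-b^T\tilde\Sigma\tilde b}{4|\gamma|}.\tag{3}$$

We call $(b,\tilde b,\Sigma,\tilde\Sigma)$ *trapping* if $\gamma<0$ and $R$ has a complex eigenvector outside $\ker\Sigma$ whose eigenvalue has real part at most $\beta$.

**Lemma 1.** *For every polynomial $P$ there is a polynomial $Q$ with $XQ=\langle P\rangle-P$, vanishing on $\{\rho=0\}$ to at least the same order as $P$. The averaged system $J'=\Phi(J):=\langle YJ\rangle$ is*

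$$A_i'=-A_i(\zeta_i^T\Sigma\zeta_i+2\beta\mu_iA_i),\qquad \zeta_i'=-\mu_iA_iR\zeta_i,\qquad \xi'=\sum_iA_i\mathcal B(e_i,\zeta_i),\tag{4}$$

*where $e_i$ is the $i$th coordinate vector.*

*Proof.* Let $\chi_i=u_i+\mathrm i z_i/\omega_i$. A monomial $\chi^j\bar\chi^{j'}$, with coefficient depending on $(\zeta,\xi)$, is an eigenfunction of $X$ with eigenvalue $-\mathrm i\,\omega\cdot(j-j')$. The terms with $j=j'$ form $\langle P\rangle$. Dividing each other term of $-P$ by its nonzero eigenvalue gives $Q$. Only finitely many divisors occur, so this construction is smooth under small changes of the parameters.

By (2),

$$YA_i=-u_i\zeta_i^T\Sigma q-u_iz_i\big(g^T\Sigma-b^T\tilde\Sigma/\gamma\big)q,\qquad Y\zeta_i=-\mu_iu_i(I-gb^T)\tilde\Sigma q.$$

Since $q=\sum_ju_j\zeta_j+g\sum_ju_jz_j$, we have $\langle u_iq\rangle=A_i\zeta_i$ and $\langle u_iz_iq\rangle=\frac12\omega_i^2A_i^2g$. Substitution gives (4). □

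**Lemma 2.** *Suppose the data are trapping. For every $u(0),\xi(0)$ and almost every $Z(0)$, the solution of (4) converges to a point with $A_i=0$ and $\zeta_i^T\Sigma\zeta_i>0$ for all $i$.*

*Proof.* Fix $i$ and change time by $\sigma'=\mu_iA_i$, $\sigma(0)=0$. Then $\zeta_i=e^{-\sigma R}\zeta_i(0)$ and

$$e^{2\beta\sigma}A_i=A_i(0)-\frac1{\mu_i}\int_0^\sigma\big|\Sigma^{1/2}e^{a(\beta I-R)}\zeta_i(0)\big|^2\,da.\tag{5}$$

The vectors $\zeta_i(0)$ for which the integral over $[0,\infty)$ is finite form a subspace of $b^\perp$. It is proper, because it cannot contain both the real and imaginary parts of the eigenvector in the trapping condition.

Take $\zeta_i(0)$ outside this subspace and $A_i(0)>0$. The right side of (5) has a first zero $\sigma_*<\infty$, and $\sigma$ increases to $\sigma_*$ in the original time. Thus $A_i\to0$, $\zeta_i$ converges, and $\int A_i=\sigma_*/\mu_i<\infty$. It follows that $\xi$ converges.

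The integrand in (5) is analytic and not identically zero, so it has countably many zeros. Each of them equals $\sigma_*$ for at most one value of $A_i(0)$. Almost every $z_i(0)$ avoids these values. □

**Lemma 3.** *Let $\bar J$ be a solution as in Lemma 2. Consider curves $J(\tau)$ indexed by $\epsilon\to0$, with $A_i\ge0$ and $J(0)\to\bar J(0)$. Suppose that for every $K$ and all small $\epsilon$, the curves continue while $|J|\le K$, and that up to then there are $C^1$ curves $\hat J$ with*

$$\hat J-J=o(1)\rho,\qquad \hat J'-\Phi(J)=o(1)\rho.\tag{6}$$

*Here $o(1)$ is uniform in $\tau$, and in the $A_i$ components both errors are required to be $o(1)\rho^2$. Then, for small $\epsilon$, $J$ is bounded uniformly in $\epsilon$ and $\tau\ge0$, $\rho\to0$, and $J$ has a limit. This limit tends to $\bar J(\infty)$ as $\epsilon\to0$.*

*Proof.* Take $K>\sup|\bar J|+1$. Choose $\kappa>0$ and a ball $\mathcal O$ of radius at most one around $\bar J(\infty)$ on which $\zeta_i^T\Sigma\zeta_i+2\beta\mu_iA_i\ge3\kappa$ for all $i$. Given a small $\eta>0$, choose $T$ with $|\bar J(T)-\bar J(\infty)|<\eta^2$. By (6) and Grönwall's inequality, $J\to\bar J$ uniformly on $[0,T]$.

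After time $T$ and while $J\in\mathcal O$, the function $H=\sum_i\hat A_i$ satisfies $H=(1+o(1))\rho^2$ and $H'\le-2\kappa H$. Therefore $\rho\le O(\eta)e^{-\kappa(\tau-T)}$. Since $\hat J'=O(\rho)$, the curve $J$ stays within $O(\eta)$ of $J(T)$. For small $\eta$ it never leaves $\mathcal O$, and it converges. Letting $\eta\to0$ gives the last claim. □

We now return to the network. Define

$$\epsilon^2=d/\sqrt N,\qquad u=v/\epsilon,\qquad Z=\tilde UW_2W_1,\qquad \Gamma=\epsilon^2W_1^TC.$$

**Lemma 4.** *For the network and data of Theorem 1, take a sequence of initializations with $v=0$, fixed upper layers, and $S(0)$ nonresonant. Suppose that $\|W_2(0)\|$ is bounded, $Z(0)$ converges, and $\Gamma(0)\to\Gamma_0$, where $\Gamma_0$ is invertible and $b^T\Gamma_0b<0$. Then (6), including its stronger $A_i$ estimates, holds with $\tau=t$, $\mathcal B=0$, and data $(b,\Gamma_0b,I,\Gamma_0)$.*

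*Proof.* With $r=b-(UW_2W_1)^Tv$, rule (1) gives

$$\dot v=Zr,\qquad \dot W_2=U^Tvr^TC^T,\qquad \dot W_1=W_2^TU^Tvr^T.\tag{7}$$

Let $\theta=(W_1,\Gamma,W_3,\dots,W_{L-1})$ and $\xi=\epsilon^{-1/2}\int_0^t\|\dot\theta\|$. We work while $u,Z,\xi$ are bounded. Then $\theta-\theta(0)=O(\sqrt\epsilon)$, and $W_2W_1$ and $r$ are bounded.

By (7), $W_2=W_2(0)+GC^T$ for some $n\times d$ matrix $G$. Hence

$$\epsilon^{-2}G\Gamma^T=W_2W_1-W_2(0)W_1(0)-W_2(0)\big(W_1-W_1(0)\big)=O(1).$$

Thus $G=O(\epsilon^2)$. Since $\|C\|=O(\epsilon^{-2})$, we obtain $\|W_2\|=O(1)$, so $\dot W_1$ and $\dot\Gamma$ are $O(\epsilon|u|)$. No layer uses $h_1$, so the updates of the upper layers involve $W_1,W_2$ only through $W_2W_1$. Consequently,

$$\dot\theta=O(\epsilon|u|),\qquad \dot\xi=O(\sqrt\epsilon|u|).\tag{8}$$

As $U-\tilde U=O(\sqrt\epsilon)$, we have $r=b-\epsilon Z^Tu+O(\epsilon^{3/2}|u|)$. Equations (7) and (8) now yield

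$$\dot u=\epsilon^{-1}Zb-ZZ^Tu+o(1)|u|,\qquad \dot Z=\epsilon^{-1}Su(\Gamma b)^T-Su(\Gamma Z^Tu)^T+o(1)|u|.$$

The eigenvalues of $S(0)$ are simple and positive. We can therefore write $S=V\operatorname{diag}(\mu_i)V^{-1}$, with real $V,\mu_i$ smooth in $S$ and $V(0)$ orthogonal. Replace $(u,Z)$ by $(V^{-1}u,V^{-1}Z)$, and define $X,Y,J$ with the *current* values of $\mu_i$ and $\Gamma$. Because $V^TV=I+o(1)$ and $\dot V=O(\epsilon|u|)$, the dynamics is $\epsilon^{-1}X+Y+o(1)|u|$.

By Lemma 1, choose $Q$ with $XQ=\langle YJ\rangle-YJ$, and put $\hat J=J+\epsilon Q$. Differentiating gives $\dot{\hat J}=\langle YJ\rangle+o(1)\rho$, where (8) controls the motion of the parameters. The functions $A_i$ and the corresponding components of $Q$ vanish to second order at $\rho=0$, so their errors are $o(1)\rho^2$. Finally, replacing the current parameters by their limiting values changes (4) by $o(1)\rho^2$. □

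**Lemma 5.** *If $\Gamma$ is a $d\times d$ standard Gaussian matrix, then $(b,\Gamma b,I,\Gamma)$ is trapping with probability at least $p_d$.*

*Proof.* The quantities in (3) do not depend on $|b|$. By rotation invariance, take $b=e_1$. With $m=d-1$, write

$$\Gamma=\begin{pmatrix}\gamma&\tilde a^T\\ a&G\end{pmatrix},\qquad\text{so that}\qquad R=G-\frac{a\tilde a^T}{\gamma},\qquad \beta=\frac{|a|^2-\tilde a^Ta}{4|\gamma|}.$$

Some eigenvalue of $R$ has real part at most $\operatorname{tr}R/m$. It therefore suffices that $\gamma<0$ and

$$(m+4)\tilde a^Ta+4|\gamma|\operatorname{tr}G<m|a|^2.\tag{9}$$

Event (9) is independent of the sign of $\gamma$. Given $a$ and $\gamma$, its left side is centered Gaussian with variance $(m+4)^2|a|^2+16m\gamma^2$. So (9) has probability at least $1/2$, which gives the bound $1/4$.

The exponential Markov inequality with parameter $m/(m+4)^2$ shows that (9) fails with probability at most

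$$\Big(1+\frac{m^2}{(m+4)^2}\Big)^{-m/2}\Big(1-\frac{16m^3}{(m+4)^4}\Big)^{-1/2}\le e^22^{-m/2}\cdot\frac8{\sqrt{37}}<14\cdot2^{-d/2}.$$

Here we used $1+m^2/(m+4)^2\ge2m/(m+4)$ and $16m^3/(m+4)^4\le27/64$. □

We can now prove Theorem 1. Projecting $W_1$ on the range of $C$, and $W_2^T$ on the range of $W_1$, gives at initialization

$$\Gamma=\Gamma_0(dC^TC/N)^{1/2},\qquad W_2W_1=G_0(W_1^TW_1/N)^{1/2},$$

where $\Gamma_0$ and $G_0$ are independent standard Gaussian matrices. Couple the networks so that $\Gamma_0$, $G_0$ and the upper layers are the same for all $N$. By concentration and the Borel–Cantelli lemma, $W_1^TW_1/N\to I/d$ and $W_2W_2^T\to I$ almost surely. Thus $\Gamma(0)\to\Gamma_0$ and $Z(0)\to UG_0/\sqrt d$.

The matrix $U$ has a density, so $S(0)=UU^T$ is almost surely nonresonant. Given $U$ and $\Gamma_0$, the limit of $Z(0)$ also has a density. Lemmas 2–4 therefore apply almost surely on the event of Lemma 5. There, for all large $N$, we have $v\to0$ and $\sup_t\|f_t\|_{L^2}=O(\epsilon)=O(N^{-1/4})$. Fatou's lemma gives the stated probability.

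For BP, $\dot v(0)\ne0$ almost surely, so the loss $\mathcal L=|r|^2/2$ drops below $|b|^2/2$ at once. Hence the predictor $b-r=W_1^T\delta_1$ has norm at least some $c>0$ for $t\ge1$. Also, $\frac d{dt}\|W_1\|_F^2=2(b-r)^Tr\le|b|^2/2$. These two facts give $\int|\delta_1|^2dt=\infty$. Since $\dot{\mathcal L}\le-\|\dot W_1\|_F^2=-2|\delta_1|^2\mathcal L$, the loss converges to zero. □

The diagonal entries of $\Gamma_0$ are independent. A union bound therefore shows that, with limiting probability at least $1-2^{-d}-7d\,2^{-d/2}$, the initialized network fails on at least one of the coordinate targets $y=x_i$.

### A.2 Persistence under weight decay

The algorithm of [1] uses weight decay to bring the forward and feedback weights together. We now add $-\lambda W_l$ and $-\lambda v$ to (1).

**Theorem 2.** *In the setting of Theorem 1, assume also that $s(L-1)\ne0$. With probability at least $p_d-o(1)$, there is $\lambda_0>0$, depending on the initialization, such that $f_t\to0$ for every $0<\lambda<\lambda_0$. For BP, almost surely $\limsup_t\mathcal L\to0$ as $\lambda\to0$.*

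*Proof.* The claim for BP follows from continuity in $\lambda$ at a fixed large time and monotonicity of the regularized loss.

For rule (1), fix an outcome in the event used above and a large $N$. By (8) and the exponential decay of $\rho$, the weights for $\lambda=0$ converge to a point $w^\infty$. At this point $v=0$ and $W_2W_1b=0$.

For $\lambda>0$, write the weights as $\alpha w$ with $\alpha=e^{-\lambda t}$. From now on, all weight symbols refer to $w$. They follow (1) with $f$ replaced by $\alpha^Lf$ and the update of layer $l$ multiplied by $\alpha^{L-l+s(l)-1}$. All these exponents are at least one. Thus $p=(v,Zb)$ satisfies $\dot p=\mathcal M(\alpha,w)p$ for a polynomial matrix $\mathcal M$. On the unit ball around $w^\infty$,

$$\|\mathcal M\|\le c_1\alpha,\qquad |\dot w|\le c_1\alpha|p|.\tag{10}$$

With the coefficients evaluated at $w^\infty$, the equation for $p$ is

$$\dot v=\alpha^{s(L)-1}(z-\alpha^LDv),\qquad \dot z=\epsilon^{-2}\alpha^{L-3}\mathcal K_\alpha v,$$

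where $D=Z(UW_2W_1)^T$ and $\mathcal K_\alpha=\gamma S+\epsilon^2\alpha|b|^2\tilde UW_2W_2^TU^T$. Up to a positive factor, its eigenvalues are the roots $\nu$ of

$$\det(\nu^2I+\eta\nu D-\mathcal K_\alpha)=0,\qquad\text{for some }\eta\in(0,\epsilon].$$

As $N\to\infty$, in the eigenbasis of $S(0)$, we have $\mathcal K_\alpha\to-\operatorname{diag}(\omega_i^2)$ uniformly in $\alpha$. By Lemma 3, $D$ converges, with $D_{ii}\to|\bar\zeta_i(\infty)|^2>0$. For large $N$, the roots at $\eta=0$ are therefore simple and purely imaginary. Their derivatives in $\eta$ tend to $-|\bar\zeta_i(\infty)|^2/2$, uniformly for $\eta\le\epsilon$. So all eigenvalues of $\mathcal M(\alpha,w^\infty)$ have negative real part for every $\alpha\in(0,1]$.

Let $H_\alpha\succ0$ solve $\mathcal M^TH_\alpha+H_\alpha\mathcal M=-I$ at $w^\infty$, and fix $\alpha_0\in(0,1/2)$. There is a ball $\mathcal O$ around $w^\infty$ such that, for small $\lambda$,

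$$\tfrac d{dt}\,p^TH_\alpha p\le-\tfrac12|p|^2\qquad\text{while }w\in\mathcal O\text{ and }\alpha\ge\alpha_0.$$

By continuity in $\lambda$, we can make $w$ as close to $w^\infty$ as we wish at a fixed large time. Exponential decay of $p$ and (10) then keep $w$ in the inner half of $\mathcal O$ until $\alpha=\alpha_0$.

The stretch $\alpha\ge1/2$ lasts until time $(\log2)/\lambda$, and its decay rate does not depend on $\alpha_0$. Hence $|p|\le c(\alpha_0)e^{-c_2/\lambda}$ when $\alpha=\alpha_0$, with $c_2>0$ independent of $\alpha_0$. Afterwards $\int\alpha\,dt=\alpha_0/\lambda$, so by (10), $w$ moves by at most $c(\alpha_0)e^{(c_1\alpha_0-c_2)/\lambda}$. If we choose $\alpha_0<c_2/c_1$, then $w$ stays in $\mathcal O$ forever for small $\lambda$. The actual weights $\alpha w$ tend to zero. □

## B Activation Sharing in nonlinear networks: attracting strict saddles

In Section A, width produced the separation of time scales. A small second layer and readout have the same effect at any fixed widths, and they allow nonlinear units. Let $\phi$ be smooth, with $\phi(0)=0$, $\phi'(0)=1$, and every derivative of positive order bounded. Let $(x,y)$ have any distribution with all moments finite.

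**Theorem 3.** *Let $w^*$ be a network satisfying assumptions 1 and 2, with $W_2=0$, $v=0$ and $S$ nonresonant. Suppose that at $w^*$ the data*

$$b=\mathbb E[yh_1],\qquad \tilde b=\mathbb E[yCx],\qquad \Sigma=\mathbb E[h_1h_1^T],\qquad \tilde\Sigma=\mathbb E[Cxh_1^T]$$

*are trapping. Then $w^*$ is a strict saddle of the loss. Nevertheless, for almost every direction $\Xi$ and all sufficiently small $\epsilon>0$, the solution of (1) from $w^*+\epsilon\Xi$ stays within $O(\epsilon)$ of $w^*$, and $f_t\to0$. The exceptional directions are determined by their $(W_2,v)$ components.*

*Proof.* Let $\Delta=w-w^*$ and $Z=UW_2$, where $U$ and $h_1$ are evaluated at $w^*$. Then

$$\tilde h_L=Zh_1+O(|\Delta|^2),\qquad \delta_2=U^Tv+O(|\Delta|^2),\qquad f=v^TZh_1+O(|\Delta|^3).\tag{11}$$

The loss equals $\mathcal L(w^*)-v^TZb+O(|\Delta|^3)$ with $b\ne0$, so $w^*$ is a strict saddle.

Split (1) as $F^y+F^f$, according to $e=y-f$. By (11), the linear part of $F^y$ is $\dot v=Zb$, $\dot Z=Sv\tilde b^T$, and $\dot W_l=\Lambda_l(v)$ for $l\ne2$, with linear maps $\Lambda_l$. Express $v$, $Z$ and $\tilde h_L$ in the eigenbasis of $S$. As local coordinates, take $v$, the rows $\zeta_i^T$ of $Z(I-bg^T)$, and

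$$z=\mathbb E[y\tilde h_L]=Zb+O(|\Delta|^2),\qquad \xi_l=W_l-W_l^*-\Lambda_l\big((\gamma S)^{-1}Zb\big).$$

In these coordinates, the linear part of $F^y$ is the field $X$ of (2), with $v$ in place of $u$. The field $F^f$ begins at order three. By (11), its cubic part is $Y$ for some bilinear $\mathcal B$.

The $v$ component of $F^y$ is exactly $z$, and all its other components are linear in $v$. Hence differentiation along $F^y$ exchanges functions even in $v$ with functions odd in $v$. Moreover, $F^y$ and $F^f$ both vanish on $\{v=z=0\}$.

Divide all coordinates by $\epsilon$, writing $u=v/\epsilon$. On bounded sets the dynamics becomes

$$X+\epsilon X_2+\epsilon^2(X_3+Y)+O(\epsilon^3\rho),$$

where $X_2,X_3$ are the Taylor terms of $F^y$. They too exchange parity and vanish at $\rho=0$.

The function $J$ is even in $u$, and odd polynomials have average zero. By Lemma 1, we can solve $XQ_1=-X_2J$. Taking the even part, we may assume that $Q_1$ is even. Then $X_2Q_1+X_3J$ is odd, so we can also solve

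$$XQ_2=\Phi(J)-(X_2Q_1+X_3J+YJ).$$

A field that vanishes at $\rho=0$ does not lower the order of vanishing there. So $Q_1$ and $Q_2$ are $O(\rho)$, and their $A_i$ components are $O(\rho^2)$. For $\hat J=J+\epsilon Q_1+\epsilon^2Q_2$ we obtain

$$\dot{\hat J}=\epsilon^2\Phi(J)+O(\epsilon^3\rho),$$

with error $O(\epsilon^3\rho^2)$ in the $A_i$ components. This is (6) with $\tau=\epsilon^2t$. Lemmas 2 and 3 finish the proof. □

The hypothesis holds for close to half of random first layers when $d$ is large.

**Corollary.** *Let $x\sim\mathcal N(0,I_d)$, $d\ge2$, and $y=b_0^Tx$ with $b_0\neq0$. Let $C$ concatenate $N/d$ copies of $x$, and draw $W_1,W_3,\dots,W_{s(L)}$ as in Theorem 1. For linear $\phi$, the hypotheses of Theorem 3 hold with probability at least $p_d$ at all widths. For $\phi=\tanh$, they hold with probability at least $p_d-o(1)$ as $N\to\infty$, uniformly in $n$ and $L$.*

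*Proof.* Nonresonance holds almost surely. Put $\bar W=\mathbb E[h_1x^T]$ and $\Gamma=\bar W^TC$. Then $b=\bar Wb_0$, $\tilde b=Cb_0$, $\tilde\Sigma=C\bar W^T$, and $\Sigma\succeq\bar W\bar W^T$.

Compare these data with $(b_0,\Gamma b_0,I,\Gamma)$. They have the same $\gamma$, and their $\beta$ is at least as large. If $\Gamma$ is invertible, $\bar W^T$ maps the $R$-invariant space $\operatorname{range}(C)\cap b^\perp$ isomorphically onto $b_0^\perp$ and intertwines the two maps $R$. Eigenvectors therefore lift to eigenvectors outside $\ker\Sigma$. So it suffices that $\Gamma$ be invertible and satisfy $\gamma<0$ and (9).

These conditions are open and invariant under positive scaling. For linear $\phi$, $\Gamma$ is a multiple of a standard Gaussian matrix. For tanh, its columns are independent sums of $N/d$ i.i.d. bounded, nonzero, rotation-invariant vectors, so the central limit theorem applies. The bound follows from the proof of Lemma 5. □

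## C Depth effect

The preceding results start with a zero or small readout. At width one, this restriction can be removed, and the failure probability tends to one. We drop assumptions 1 and 2.

**Theorem 4.** *Fix $k\ge2$. Consider a linear chain with $L=Mk$ scalar weights, $\mathbb E[x^2]=1$, $C_l=1$, and $s(l)=k\lfloor(l-1)/k\rfloor$. Draw all weights, including $w_L=v$, independently from $\mathcal N(0,1)$. With probability $1-e^{-\Omega_k(M)}$, the solution of (1) satisfies $|w_L\cdots w_1|\le0.9^{L/2}$ at all times and for every target.*

*Proof.* Let $r=\mathbb E[ex]$, and write $a_1,\dots,a_k$ for the weights of one block. Rule (1) gives

$$\dot a_j=a_{j+1}\dot a_{j+1},\qquad a_1\dot a_1=r\,w_L\cdots w_1.\tag{12}$$

By the first identity, $a_j-a_{j+1}^2/2$ is constant. Hence $a_1^2/2=\Psi(a_k)$ for a polynomial $\Psi$ with $\Psi'(a_k)=a_1\cdots a_k$. By the second, $a_1^2/2$ changes by the same amount $\Theta(t)$ in every block.

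Call a block a *wall* if initially $|a_k|\le\eta$ and $1\le|a_j|\le2$ for all $j<k$. Its sign is the initial sign of $a_1\cdots a_{k-1}$. There is $u_0=u_0(k)>0$ such that, if $\eta\le u_0$, a wall has $1/2\le|a_j|\le3$ for $j<k$ whenever $|a_k|\le u_0$. For a wall of sign $\pm$, it follows that

$$2^{-k}u^2\le\pm\big(\Psi_\pm(u)-\Psi_\pm(0)\big)\le3^ku^2\qquad(|u|\le u_0).$$

Suppose that walls of both signs exist, with last weights $u_+$ and $u_-$. Then

$$\big(\Psi_+(u_+)-\Psi_+(0)\big)-\big(\Psi_-(u_-)-\Psi_-(0)\big)$$

is conserved and is at most $2\cdot3^k\eta^2$. For small $\eta$, neither $|u_+|$ nor $|u_-|$ can reach $u_0$. Hence $|\Theta(t)|\le2\cdot3^k\eta^2$ for all $t$.

A continuous function with $|a(t)^2-a(0)^2|\le\delta$ for all $t$ satisfies $|a(t)-a(0)|\le3\sqrt\delta$. Apply this to $a_1,\dots,a_k$ in turn, in every block. For a small $\eta$ depending only on $k$, no weight ever moves by more than $0.1$.

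The blocks are independent, so walls of both signs exist with probability $1-e^{-\Omega_k(M)}$. Since $\mathbb E|w_l(0)|+0.1<0.9$, Markov's inequality gives $\prod_l(|w_l(0)|+0.1)\le0.9^{L/2}$ with probability at least $1-0.9^{L/2}$. □

BP fits every linear target almost surely on the same chain. It conserves $w_l^2-w_j^2$, so all weights except the smallest in magnitude stay away from zero. The equation $\dot r=-r\sum_l\prod_{j\ne l}w_j^2$ then forces $r\to0$.

## D Comparisons with earlier results

The closest result is the Forward Alignment theorem of [1], which adapts an argument of Lillicrap et al. [3]. It concerns two linear layers whose initial weights satisfy an exact algebraic relation. Theorem 1 shows that, with four layers and Gaussian hidden weights, replacing a single activation can already prevent learning with probability close to one half. We know of no earlier published failure theorem for Activation Sharing.

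For Feedback Alignment, convergence results cover linear chains [4], deep linear networks with structured initialization [5], and wide two-layer networks [6]. On the negative side, Kunin et al. [7] show that some minima of a scalar network are unstable, and Garg and Vempala [8] show suboptimality under a rank constraint. For activation compression, Li et al. [9, Proposition 1] give a biased update that fails because one coordinate is never trained. In Theorem 1 every layer is trained, the target is realizable, and the limit is the zero predictor.

Gradient descent avoids strict saddles from almost every initialization [10]. In Theorem 3, by contrast, the initializations that converge to zero output have Lebesgue density one at a strict saddle. When $\gamma<0$, layer 2 locally climbs the loss while the readout descends it, and spurious attractors are a known feature of such descent–ascent dynamics [11]. The contribution here is to derive this behavior from Activation Sharing, to prove capture for all time, and to bound its probability. The parity argument in Section B is the standard one for reversible systems [12].

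Shamir [13] proved that gradient descent needs exponential time on deep scalar chains, and the last step in the proof of Theorem 4 follows his product estimate. Theorem 4 shows that sharing makes this time infinite. The first identity in (12) is the scalar case of equation (32) of [1], and it has a counterpart for random feedback in [4].

Our thresholds on $N$, $\epsilon$ and $\lambda$ are not quantified, and we do not determine what happens when $\gamma>0$. The results do not cover ReLU units, batch normalization, momentum or minibatch noise, so they do not conflict with the experiments of [1].
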